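# The oracle complexity of a class of nonconvex nonsmooth composite problems with one concave direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal bundle method of Pang, Wang and Meng minimizes the sum of a convex and a nonconvex function, and it stores the subgradients of the two terms separately. We determine what this information is worth when the nonconvex term is a concave quadratic of rank one. The objective is assumed to be bounded below, with linearization errors bounded by a linear plus a quadratic function of the distance. Stationarity is measured by the gradient of the Moreau envelope, and the dimension is unrestricted. With separate subgradients, the optimal number of oracle calls for finding an $\epsilon$-stationary point is of order $\epsilon^{-2}$, up to logarithmic factors. If the oracle returns both function values but only subgradients of the sum, the optimal order is $\epsilon^{-3}$, again up to logarithmic factors. For general weakly convex functions it is known to be $\epsilon^{-4}$. Our algorithms are deterministic, and our lower bounds hold for randomized algorithms. The $\epsilon^{-3}$ lower bound covers every first-order method that treats the sum as one black box. For globally Lipschitz objectives we prove the weaker lower bound $\epsilon^{-8/3}$, which still separates the two oracles.

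**Keywords** Oracle complexity · Nonconvex and nonsmooth · Composite optimization · Convexification · DC problems

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

We study the number of oracle calls needed to find an approximate stationary point of

$$\min_{x\in\mathbf R^N}\ \psi(x):=f(x)+h(x),\qquad h(x)=-\tfrac12\langle a,x\rangle^2. \tag{1.1}$$

Here $f:\mathbf R^N\to\mathbf R$ is convex and may be nonsmooth, and the vector $a$ is not given to the algorithm. The function $\psi$ is convex on every hyperplane orthogonal to $a$. The following problems can be written in this form, with $f_0$ convex.

**Example 1** (A multiplicative term) For $c,d\in\mathbf R^N$,
$$f_0(x)+\langle c,x\rangle\langle d,x\rangle=\left[f_0(x)+\tfrac14\langle c+d,x\rangle^2\right]-\tfrac14\langle c-d,x\rangle^2.$$

**Example 2** (A penalized reverse convex constraint) Penalizing $\langle v,x\rangle^2\ge1$ with weight $\lambda>0$ gives
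$$\left[f_0(x)+\lambda\max\{1,\langle v,x\rangle^2\}\right]-\lambda\langle v,x\rangle^2.$$

**Example 3** (A ridge term) Let $\|v\|=1$ and let $\vartheta(t)+\frac\rho2t^2$ be convex on $\mathbf R$. Then $f_0(x)+\vartheta(\langle v,x\rangle)$ has the form (1.1) with $a=\sqrt\rho\,v$.

The redistributed bundle method of Hare and Sagastizábal [2] convexifies a lower-$C^2$ objective by a multiple of the squared norm and builds one cutting plane model. Pang, Wang and Meng [1] treat the sum of a convex and a lower-$C^2$ function. Following [3], they keep one bundle for each term, because the sum of two models is tighter than one model of the sum. Their convergence theorem is asymptotic. For Lipschitz weakly convex functions, subgradient and bundle methods reach an $\epsilon$-stationary point in $O(\epsilon^{-4})$ calls [4–6]. Li and Pan [7] proved that this order is optimal; see also Liu and Wu [8]. Taking $f=0$ shows that separate oracles cannot improve the order on the whole class of [1]. For convex functions, $O(\epsilon^{-2})$ calls suffice up to logarithmic factors [9]. Problems with one concave direction are classical in global optimization [10, 11], but we know of no earlier bound that narrows the range between $\epsilon^{-2}$ and $\epsilon^{-4}$ for their stationary points.

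The design of [1] thus raises two questions for (1.1). How fast can a method with two bundles be, and can a method with one bundle of summed subgradients be as fast? We answer them under Assumption 2.1 below. In that assumption $L$ measures nonsmoothness, $\rho$ bounds curvature and $\Delta$ bounds the initial gap. For small $\epsilon$ and unrestricted dimension we prove the following, where $\widetilde O$ hides logarithmic factors.

(i) With the separate oracle of [1], $\widetilde O\big((L^2+\rho\Delta)/\epsilon^2\big)$ calls suffice and $\Omega(L^2/\epsilon^2)$ calls are necessary.

(ii) With an oracle that returns $f(x)$, $h(x)$ and subgradients of $\psi$ only, $\widetilde O\big((L^2+\rho\Delta)\sqrt{\rho\Delta}/\epsilon^3\big)$ calls suffice and $\Omega\big(L^2\sqrt{\rho\Delta}/\epsilon^3\big)$ calls are necessary.

(iii) If $\psi$ must also be globally $(L/2)$-Lipschitz, the oracle in (ii) still requires $\Omega(\epsilon^{-8/3})$ calls for fixed $L,\rho,\Delta$.

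Up to logarithmic factors, the bounds in (i) and (ii) match in $\epsilon$, and they match in all parameters when $\rho\Delta\le L^2$. The lower bound in (ii) is the main result. It shows that merging the two subgradients loses a factor of order $1/\epsilon$, up to logarithms, which no choice of model, bundle size or proximal parameter can recover.

The algorithm for (i) uses bisection, as in dimension one [12], together with the trapping technique of Bubeck and Mikulincer [13] and Hollender and Zampetakis [14]. That technique was adapted to weakly convex functions of fixed dimension in [8]. The lower bounds use Nemirovski's max-affine functions [16], random rotations [17, 18] and a radial modification at large distances [19]. The closest construction is that of Li and Pan [7], in which tilted max-affine blocks activate one another and each block has its own nonconvex terms. Our construction controls all blocks by one scalar, so that the nonconvexity has rank one, while keeping the direction of that scalar hidden.

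Section 2 contains the definitions and a convex subroutine. The algorithms and upper bounds are in Sect. 3, and the lower bounds are in Sect. 4. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Concepts and properties

Norms are Euclidean, and $t_+=\max\{t,0\}$. For (1.1) we put $\partial\psi(x)=\partial f(x)+\nabla h(x)$, which is both the limiting and the Clarke subdifferential. Convexity of $f$ gives

$$\psi(w)\ge\psi(x)+\langle g,w-x\rangle-\tfrac12\langle a,w-x\rangle^2\qquad\text{for all } w \text{ and all } g\in\partial\psi(x). \tag{2.1}$$

A function $\Psi$ that is convex up to a quadratic is said to be *of type $(L,H)$* if

$$\Psi(w)\le\Psi(x)+\langle g,w-x\rangle+L\|w-x\|+\tfrac H2\|w-x\|^2 \tag{2.2}$$

for all $x,w$ and all $g\in\partial\Psi(x)$. This is the linearization error form of the hybrid condition in [5]. Every such $(L/2)$-Lipschitz function is of type $(L,0)$.

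**Assumption 2.1** We have $\|a\|^2\le\rho$ and $\psi(0)-\inf\psi\le\Delta$, and $\psi$ is of type $(L,\rho)$.

Let $\mathcal P(L,\rho,\Delta)$ be the class of problems (1.1), in all dimensions, that satisfy this assumption. The positive numbers $L,\rho,\Delta$ are known to the algorithm.

**Definition 2.1** Let $p(x)$ be the minimizer of the $\rho$-strongly convex function $\psi+\rho\|\cdot-x\|^2$. The point $x$ is *$\epsilon$-stationary* if $2\rho\|x-p(x)\|\le\epsilon$.

The vector $2\rho(x-p(x))$ is the gradient of the Moreau envelope used in [4, 7], and it belongs to $\partial\psi(p(x))$.

**Definition 2.2** At a query point $x$:

- the *separate oracle* returns $f(x)$, $h(x)$, an element of $\partial f(x)$ and $\nabla h(x)$;
- the *joint oracle* returns $f(x)$, $h(x)$ and an element of $\partial\psi(x)$.

The method of [1] uses the separate oracle. The joint oracle is at least as informative as the usual black box for $\psi$, which is used in [2]. Only oracle calls are counted. Our upper bounds hold for every choice of subgradients, and our lower bounds hold even if the whole subdifferential is returned.

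Replacing $\psi$ by $A\psi(\cdot/B)$, with $A,B>0$, multiplies $L$ and $\epsilon$ by $A/B$, $\rho$ by $A/B^2$, and $\Delta$ by $A$. Hence $\rho$ and $\epsilon$ may be given any values, and the complexity depends only on

$$\kappa:=\frac{L^2}{\epsilon^2},\qquad T:=\frac{\rho\Delta}{\epsilon^2}. \tag{2.3}$$

It is nondecreasing in both. Until the end of Sect. 3 we take $\rho=\epsilon=1$ and assume $\kappa=L^2\ge1$ and $T=\Delta\ge1$.

### 2.2 The convex subproblems

Let $\Psi$ be the sum of $\psi$ and a known quadratic, and suppose that $\Psi$ is of type $(L,4)$. Fix a center $x$, a slope $s\ge0$, a radius $r>0$ and an accuracy $\theta>0$. Put
$$\Theta=\Psi+s\|\cdot-x\|,\qquad \mu=4+\kappa/\theta,\qquad k=\lceil\mu r^2/\theta\rceil.$$
Starting from $u^0=x$, compute for $i=0,\dots,k-1$

$$u^{i+1}=\arg\min_u\left\{\langle g^i,u\rangle+s\|u-x\|+\tfrac\mu2\|u-u^i\|^2\right\},\qquad g^i\in\partial\Psi(u^i). \tag{2.4}$$

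This is a soft-thresholding step, so $u^{i+1}-x$ is a multiple of $u^i-x-g^i/\mu$. Let $\mathcal S(\Psi,x,s,r,\theta)$ be a point among $u^1,\dots,u^k$ with the least value of $\Theta$. The number of calls needed, to either oracle, is at most

$$k+1\le 2+4r^2/\theta+\kappa r^2/\theta^2. \tag{2.5}$$

The next estimate is standard [15]. We state it in a form that does not need global convexity.

**Lemma 2.1** *Let $u=\mathcal S(\Psi,x,s,r,\theta)$. Suppose that $\|w-x\|\le r$ and that $\Psi(w)\ge\Psi(u^i)+\langle g^i,w-u^i\rangle$ for all $i<k$. Then $\Theta(u)\le\Theta(w)+\theta$.*

*Proof* We have $L\|d\|\le\frac\theta2+\frac{\kappa}{2\theta}\|d\|^2$ for every $d$. By (2.2) and strong convexity of the objective in (2.4),
$$\begin{aligned}\Theta(u^{i+1})&\le\Psi(u^i)+\langle g^i,u^{i+1}-u^i\rangle+s\|u^{i+1}-x\|+\tfrac\mu2\|u^{i+1}-u^i\|^2+\tfrac\theta2\\&\le\Theta(w)+\tfrac\mu2\|w-u^i\|^2-\tfrac\mu2\|w-u^{i+1}\|^2+\tfrac\theta2.\end{aligned}$$
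Averaging over $i$ gives $\Theta(u)\le\Theta(w)+\mu r^2/(2k)+\theta/2\le\Theta(w)+\theta$. □

## 3 The bisection algorithms

We replace the scalar convexification parameter of [1, 2] by a vector $b$, which is an estimate of $a$ up to a factor. Given also a point $c$ and a number $\sigma\in[0,1]$, define

$$\phi(w)=\psi(w)+\tfrac\sigma2\|w-c\|^2,\qquad\Psi_t(w)=\phi(w)+\tfrac12(\langle b,w\rangle-t)^2\quad(t\in\mathbf R). \tag{3.1}$$

If $\|b\|^2\le2$, each $\Psi_t$ is of type $(L,4)$. The algorithm bisects on $t$ and uses the constants
$$\tau=2^{-12},\qquad I=\lceil\log_2(T/\tau)\rceil,\qquad\nu=1/(32I^2).$$

**Algorithm 1** *(Bisection with a rank-one convexification)*

**Step 0 (Input and initialization).** Take $(c,b,\sigma)$ with $\psi(c)\le\psi(0)$, $\|b\|^2\le2$ and $\sigma\in[0,1]$. Set $x=c$, $s=1/32$ and $t_\pm=\langle b,c\rangle\pm48T$.

**Step 1 (Bisection).** If $t_+-t_-\le1/16$, go to Step 4. Otherwise set $t=(t_-+t_+)/2$.

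**Step 2 (Serious and null steps).** For $i=0,\dots,I-1$, set $B=2^{-i}T$, increase $s$ by $\nu$, and compute $u=\mathcal S(\Psi_t,x,s,B/\nu,B/2)$. If
$$\Psi_t(u)+s\|u-x\|\le\phi(x), \tag{3.2}$$
replace $x$ by $u$ (serious step). Otherwise keep $x$ (null step).

**Step 3 (Interval update).** If $\langle b,x\rangle\le t$, set $t_+=t$. Otherwise set $t_-=t$. Go to Step 1.

**Step 4 (Stopping test).** Put $F=\psi+\|\cdot-x\|^2$ and compute $u=\mathcal S(F,x,0,\frac12,\frac1{32})$. Return $x$, and report *success* if $F(u)\ge\psi(x)-\frac1{32}$. □

**Lemma 3.1** *For every admissible input, the following statements hold.*

*(i) Algorithm 1 makes $O((\kappa+T)\log^6(2T))$ oracle calls.*

*(ii) All query points lie in the span of $c$, $b$ and the subgradients of $\psi$ obtained during the run.*

*(iii) The output satisfies $\psi(x)+\frac\sigma2\|x-c\|^2\le\psi(c)$.*

*(iv) If success is reported, the output is $1$-stationary.*

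*Proof* Since $96T\cdot2^{-I}\le1/16$, Step 2 is executed at most $I$ times. In particular, $s\le1/16$ throughout. By (2.5), each of the at most $I^2$ subproblems in Step 2 takes at most $2+(8T+4\kappa)/\nu^2$ calls. Step 4 takes $O(\kappa)$ calls. This proves (i).

Statement (ii) follows by induction from the form of (2.4). Statement (iii) holds because $\Psi_t\ge\phi$, so that serious steps do not increase $\phi$.

For (iv), let $p'$ minimize $F$ on the ball of radius $1/2$ about $x$. The function $F$ is $1$-strongly convex. Lemma 2.1 and the test give
$$\tfrac12\|x-p'\|^2\le F(x)-F(p')\le\tfrac1{16}.$$
Thus $p'$ is interior to the ball. Hence $p'=p(x)$ and $2\|x-p(x)\|<1$. □

**Lemma 3.2** *Suppose that all query points of a run of Algorithm 1 lie in a linear subspace $V$ such that*
$$\langle a,d\rangle^2\le\langle b,d\rangle^2+\sigma\|d\|^2\qquad\text{for all }d\in V. \tag{3.3}$$
*If the output satisfies $\sigma\|x-c\|\le1/16$, then success is reported.*

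*Proof* By (2.1) and (3.3), each linearization of $\Psi_t$ at a point of $V$ is a minorant of $\Psi_t$ on $V$. So Lemma 2.1 applies with comparison points in $V$. Define
$$G_t(x,s)=\phi(x)-\inf_{w\in V}\{\Psi_t(w)+s\|w-x\|\}.$$
If $s'\ge s$ and $\phi(x')+s'\|x'-x\|\le\phi(x)$, the triangle inequality gives $G_t(x',s')\le G_t(x,s)$. Therefore, for each fixed $t$, the value $G_t(x,s)$ never increases during the run. Also $G_t(x,s)\le\phi(c)-\inf\psi\le T$.

First we show that Step 2 ends with $G_t(x,s)\le\tau$. It suffices to show that one pass of its loop improves the bound $B$ to $B/2$. Let $s$ be the increased slope, assume $G_t(x,s-\nu)\le B$, and put $\Theta=\Psi_t+s\|\cdot-x\|$. For $w\in V$ with $\|w-x\|\ge B/\nu$, we have $\Theta(w)\ge\phi(x)$. For the other $w\in V$, Lemma 2.1 gives $\Theta(w)\ge\Theta(u)-B/2$. Hence
$$\inf_V\Theta\ge\min\{\phi(x),\Theta(u)\}-B/2.$$
After a null step this is the required bound. After a serious step it gives, for all $w\in V$,
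$$\Psi_t(w)+s\|w-u\|\ge\Theta(w)-s\|u-x\|\ge\Psi_t(u)-B/2\ge\phi(u)-B/2,$$
which is the required bound at the new center.

Next we show that the run maintains
$$G_{t_-}(x,s)\le\tau,\qquad G_{t_+}(x,s)\le\tau,\qquad t_-\le\langle b,x\rangle\le t_+. \tag{3.4}$$
At the start, any $w$ satisfies either $s\|w-c\|\ge T$ or $|\langle b,w\rangle-t_\pm|\ge(48-32\sqrt2)T\ge2T$. Thus $G_{t_\pm}(c,s)\le0$. Suppose that a serious step reached a point with $\langle b,u\rangle>t_+$. Since $t_+-t>1/32$, inequality (3.2) would give
$$\Psi_{t_+}(u)+s\|u-x\|\le\phi(x)-\tfrac12(t_+-t)^2<\phi(x)-2\tau,$$
contrary to $G_{t_+}(x,s)\le\tau$. The same argument applies to $t_-$. Step 3 preserves (3.4) by the preceding paragraph.

At the end, one of the endpoints $t$ satisfies $|\langle b,x\rangle-t|\le1/32$. For this endpoint, $\frac12(\langle b,w\rangle-t)^2\le2\|w-x\|^2+4\tau$. We insert this in $G_t(x,s)\le\tau$ and use $s\le1/16$, $\sigma\le1$ and $\sigma\|x-c\|\le1/16$. The result is
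$$\psi(w)+3\|w-x\|^2+\tfrac18\|w-x\|\ge\psi(x)-5\tau\qquad\text{for all }w\in V. \tag{3.5}$$

Let $u\in V$ be the point computed in Step 4. Put $r=\|u-x\|$, $D=\psi(x)-F(u)$ and $w=x+(u-x)/12$. Convexity of $\psi+\frac12\|\cdot-x\|^2$ gives $\psi(w)\le\psi(x)-\frac1{12}(D+\frac12r^2)$. With (3.5), this yields
$$D\le-\tfrac14r^2+\tfrac18r+60\tau\le\tfrac1{64}+60\tau<\tfrac1{32}.$$
So the test is passed. □

The joint oracle does not reveal $a$, but it allows us to measure inner products with $a$. Suppose that $h(\bar x)\ne0$. The sign of $a$ is immaterial, so we may assume $\langle a,\bar x\rangle>0$. Then

$$\langle a,v\rangle=\frac{h(\bar x)+h(v)-h(\bar x+v)}{\sqrt{-2h(\bar x)}}\qquad\text{for every }v. \tag{3.6}$$

**Algorithm 2** *(Learning the convexification from the joint oracle)*

**Step 0 (Initialization).** Run Algorithm 1 with input $(0,0,0)$. If it reports success, return its output. Otherwise choose one of its query points $\bar x$ with $h(\bar x)\ne0$. Set $\sigma=T^{-1/2}$, $V_0=\{0\}$, $a_0=c_0=0$ and $l=0$.

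**Step 1 (Proximal step).** Run Algorithm 1 with input $(c_l,\sqrt2a_l,\sigma)$, and call its output $c_{l+1}$. If it reports success, return $c_{l+1}$.

**Step 2 (Update of the convexification).** Let $V_{l+1}$ be the span of $V_l$ and the subgradients of $\psi$ obtained in Step 1. Apply (3.6) to these subgradients, and compute the orthogonal projection $a_{l+1}$ of $a$ onto $V_{l+1}$. Increase $l$ by one and go to Step 1. □

**Theorem 3.1** *Let $\kappa,T\ge1$. For every problem in $\mathcal P(L,\rho,\Delta)$, an $\epsilon$-stationary point can be found deterministically with*

*(i) $O((\kappa+T)\log^6(2T))$ calls to the separate oracle, or*

*(ii) $O((\kappa+T)\sqrt T\log^6(2T))$ calls to the joint oracle.*

*Proof* In both cases we first run Algorithm 1 with input $(0,0,0)$. If it does not report success, Lemma 3.2 with $V=a^\perp$ shows that some query point $\bar x$ has $h(\bar x)\ne0$. In particular, Step 0 of Algorithm 2 is well defined.

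(i) The separate oracle gives $b=\nabla h(\bar x)/\sqrt{-2h(\bar x)}=\pm a$. A second run with input $(0,b,0)$ reports success, by Lemma 3.2 with $V=\mathbf R^N$. Lemma 3.1 completes the proof.

(ii) By Lemma 3.1 and induction, the inputs in Step 1 of Algorithm 2 are admissible, and all query points of run $l$ lie in $V_{l+1}$. If $\|a_{l+1}-a_l\|^2\le\sigma/2$, then
$$\langle a,d\rangle^2=\langle a_{l+1},d\rangle^2\le2\langle a_l,d\rangle^2+\sigma\|d\|^2\qquad\text{for }d\in V_{l+1},$$
which is (3.3). By Lemma 3.2, every unsuccessful run therefore satisfies
$$\|a_{l+1}-a_l\|^2>\sigma/2\qquad\text{or}\qquad\sigma\|c_{l+1}-c_l\|>1/16.$$
The differences $a_{l+1}-a_l$ are projections of $a$ onto mutually orthogonal subspaces. So the first case occurs at most $2/\sigma$ times. By Lemma 3.1(iii), the values $\psi(c_l)$ never increase, and they drop by more than $1/(512\sigma)$ in the second case. That case occurs at most $512\sigma T$ times.

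Step 1 is thus executed at most $1+514\sqrt T$ times. Step 2 uses two further calls for each subgradient. Lemma 3.1 gives the bound. □

**Remark 3.1** The second run in (i) uses only $\psi$, its subgradients and the vector $\pm a$. So the same bound holds for Example 3 under Assumption 2.1, with $\vartheta$ possibly nonsmooth, once one nonzero subgradient of the ridge term is known. Our constants are large, and we make no claim of practical efficiency. Nor do we claim that the method of [1] attains the bound in (i).

## 4 The lower bound theory

Fix an integer $n\ge1$ and a positive integer $K$ divisible by $32$. Put
$$M=nK,\qquad\xi=\frac1{3072M},\qquad\epsilon_0=\frac1{2000\sqrt K}.$$
Throughout, $U\in\mathbf R^{N\times M}$ has orthonormal columns $u_1,\dots,u_M$.

**Definition 4.1** Consider numbers $\Lambda\ge1/(8K)$ and $\ell\ge1/8$, an $\ell$-Lipschitz function $\omega$ on $\mathbf R^M$, a vector $\alpha\in\mathbf R^M$ with $\|\alpha\|^2\le\Lambda$, and indices $0=J_0<\dots<J_P\le M$. Put
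$$\varphi(x)=\tfrac\Lambda2\|x\|^2+\omega(U^{\mathsf T}x),\qquad a=U\alpha,\qquad O_t=\{w:\ |w_j|<\xi\text{ for all }j>J_t\}.$$
These data form a *chain of length $P$* if the following conditions hold for every $U$.

(C1) The function $\varphi+\frac12\langle a,\cdot\rangle^2$ is convex, $\varphi$ is of type $(\frac14,\Lambda)$, $\varphi\ge-n$ and $\varphi(0)\le0$.

(C2) For $t<P$, the restriction of $\omega$ to $O_t$ depends only on $w_1,\dots,w_{J_{t+1}}$.

(C3) If $U^{\mathsf T}\bar x\in O_P$ and $\|x-\bar x\|\le\sqrt K/4$, then $\|g\|>\epsilon_0$ for all $g\in\partial\varphi(x)$.

We construct two chains, and then show that a chain of length $P$ forces more than $P$ oracle calls.

### 4.1 Construction of the chains

The first chain is the classical convex one [16].

**Lemma 4.1** *For $n=1$ there is a chain of length $K/2$ with $\alpha=0$, $\Lambda=1/(8K)$ and $\ell=1/8$.*

*Proof* Take $\omega(w)=\max_j\{-w_j/8-\xi j\}$ and $J_t=t$. On $O_t$, each term with $j>t+1$ is smaller than the term with $j=t+1$. This gives (C2).

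Let $x^*=\sum_ju_j$. Bounding the maximum below by the mean, we get
$$\varphi(x)\ge\frac{\|x-x^*\|^2}{16K}-\frac1{16}-\frac1{3072},\qquad\varphi(x^*)\le-\frac1{16}.$$
Since $\omega$ is convex and $\frac18$-Lipschitz, (C1) follows.

In (C3) we have $\|\bar x-x^*\|\ge(1-\xi)\sqrt{K/2}\ge\sqrt K/2$, so $\|x-x^*\|\ge\sqrt K/4$. Hence
$$\|g\|\ge\frac{\varphi(x)-\varphi(x^*)}{\|x-x^*\|}\ge\left(\frac1{64}-\frac1{768}\right)\frac1{\sqrt K}>\epsilon_0.\qquad\square$$

For the second chain let $n\ge16$. Divide the coordinates into blocks $0,\dots,n-1$ of size $K$, so that coordinate $j$ lies in block $k(j)=\lceil j/K\rceil-1$. Let $Z=[0,1]^M$, and define

$$y(z)=\frac1K\sum_jz_j,\qquad q(z)=\frac1K\sum_j\Big(k(j)+\frac1{16}\Big)z_j-\frac12y(z)^2,$$

$$D(w,y)=\max_{1\le j\le M}\left\{-\tfrac18w_j-\tfrac14(k(j)-y)_+^2-\xi j\right\}.$$

With $\Lambda=3n/K$, put

$$\Phi(x,z)=q(z)+D(U^{\mathsf T}x,y(z))+\tfrac\Lambda2\|x-Uz\|^2,\qquad\varphi(x)=\min_{z\in Z}\Phi(x,z). \tag{4.1}$$

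This has the form required in Definition 4.1, with

$$\omega(w)=\min_{z\in Z}E_w(z),\qquad E_w(z)=q(z)+D(w,y(z))-\Lambda\langle w,z\rangle+\tfrac\Lambda2\|z\|^2, \tag{4.2}$$

and with $\ell=\frac18+\Lambda\sqrt M$. We take $\alpha=\frac{\sqrt3}K(1,\dots,1)$, so that $\|\alpha\|^2=\Lambda$. Let $J_0<\dots<J_{P-1}$ be the integers $kK+i$ with $0\le k\le n-5$ and $0\le i<K/32$, and let $J_P=(n-4)K$. Thus
$$P=(n-4)K/32.$$

The scalar $y$ acts as a clock. The function $q$ holds block $k$ at zero until the clock passes $k+\frac1{16}$. To get that far, a fixed fraction of block $k$ must be found, and $D$ discloses those coordinates one at a time. The clock is read from $z\in Z$, so large values of the known coordinates of $x$ cannot advance it further.

The function $\varphi$ has a valley near the path $U\gamma(y)$, where
$$\gamma_j(y)=\min\{1,(y-k(j))_+\},\qquad0\le y\le n.$$
We record some estimates for a pair $(x,z)\in\mathbf R^N\times Z$. Write $y=y(z)=k+\beta$, with $k\in\{0,\dots,n-1\}$ and $\beta\in[0,1]$. Let $\bar z_i$ be the mean of $z$ over block $i$, and put
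$$\zeta=\sum_{i<k}(1-\bar z_i)+\sum_{i>k}\bar z_i,\qquad\delta=\frac{\|x-Uz\|}{\sqrt K}.$$
The vectors $z$ and $\gamma(y)$ have the same coordinate sum. A direct computation therefore gives

$$q(\gamma(y))=\frac y{16}-\frac k2-\frac{\beta^2}2,\qquad q(z)-q(\gamma(y))=\sum_{i<k}(k-i)(1-\bar z_i)+\sum_{i>k}(i-k)\bar z_i\ge\zeta. \tag{4.3}$$

The mean of $U^{\mathsf T}x$ over block $i$ is at most $\bar z_i+\delta$. We also have $\frac\Lambda2\|x-Uz\|^2\ge24\delta^2$ and $12\delta^2-\delta/8\ge-1/3072$. Bounding the maximum in $D$ below by the mean over block $i$, we obtain for every $i$

$$D(U^{\mathsf T}x,y)+\tfrac\Lambda2\|x-Uz\|^2\ge-\tfrac18\bar z_i-\tfrac14(i-y)_+^2+12\delta^2-\tfrac1{1536}. \tag{4.4}$$

**Lemma 4.2** *The function (4.1) satisfies (C1). Moreover, if $g\in\partial\varphi(x)$ and $z$ attains the minimum in (4.1), then*
$$\Phi(x',z')\ge\Phi(x,z)+\langle g,x'-x\rangle-\tfrac34\big(y(z')-y(z)\big)^2\qquad\text{for all }(x',z')\in\mathbf R^N\times Z. \tag{4.5}$$

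*Proof* The function $q+\frac12y(\cdot)^2$ is linear, and $y^2-(k-y)_+^2$ is convex in $y$. Hence
$$\Phi(x,z)=\Phi_0(x,z)+\tfrac\Lambda2\|x-Uz\|^2-\tfrac34y(z)^2,$$
where $\Phi_0$ is convex on $\mathbf R^N\times\mathbf R^M$. Furthermore,
$$\tfrac34y(z)^2=\tfrac14\langle a,Uz\rangle^2\le\tfrac12\langle a,x\rangle^2+\tfrac\Lambda2\|x-Uz\|^2.$$
A nonnegative quadratic form is convex, so $\Phi(x,z)+\frac12\langle a,x\rangle^2$ is jointly convex. Minimizing over $z$ shows that $\varphi+\frac12\langle a,\cdot\rangle^2$ is convex.

Keeping the minimizer $z$ fixed, we get for every $d$
$$\varphi(x+d)\le\varphi(x)+\Lambda\langle x-Uz,d\rangle+\tfrac18\|d\|+\tfrac\Lambda2\|d\|^2.$$
Comparison with (2.1) for $\varphi$, as $d\to0$, shows that $\|g-\Lambda(x-Uz)\|\le\frac18$. So $\varphi$ is of type $(\frac14,\Lambda)$.

We have $\varphi(0)\le\Phi(0,0)\le0$. By (4.3), and (4.4) with $i=0$, we have $\Phi\ge-\frac n2-\frac18-\frac1{1536}\ge-n$. This proves (C1).

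Finally, the function
$$(x',z')\mapsto\Phi(x',z')+\tfrac34(y(z')-y(z))^2-\langle g,x'-x\rangle$$
is convex. On $\mathbf R^N\times Z$ it is at least $\varphi(x)-\frac12\langle a,x'-x\rangle^2$, with equality at $(x,z)$. Its derivatives in feasible directions at $(x,z)$ are therefore nonnegative. So $(x,z)$ is a minimizer, which is (4.5). □

**Lemma 4.3** *The function (4.2) satisfies (C2).*

*Proof* Let $t<P$, write $J=J_t=kK+i$ with $0\le i<K/32$, and let $w\in O_t$. For $j>J+1$ we have $k(j)\ge k(J+1)$ and $|w_j-w_{J+1}|/8<\xi$. So the $j$th term of $D(w,y)$ is smaller than the $(J+1)$th, for every $y$. Thus $D(w,y)$ depends only on $w_1,\dots,w_{J+1}$ and $y$.

Let $z$ minimize $E_w$ on the face $Z_J=\{z\in Z:z_j=0\text{ for }j>J\}$. Then $y(z)\le k+\frac1{32}$. By the proof of Lemma 4.2, $E_w$ is convex on $\mathbf R^M$. Hence some $v\in\partial E_w(z)$ satisfies $\langle v,z'-z\rangle\ge0$ for all $z'\in Z_J$.

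The function $D$ is nondecreasing in $y$, and the other terms of $E_w$ are smooth. Therefore, for $j>J$,
$$v_j\ge\frac1K\Big(k(j)+\frac1{16}-y(z)\Big)-\Lambda w_j\ge\frac1{32K}-\frac1{1024K^2}>0.$$
It follows that $\langle v,z'-z\rangle\ge0$ for all $z'\in Z$. Consequently $\omega(w)=\min_{Z_J}E_w$, and this value depends only on $w_1,\dots,w_{J+1}$. □

**Lemma 4.4** *The function (4.1) satisfies (C3).*

*Proof* Let $x$ and $\bar x$ be as in (C3), let $g\in\partial\varphi(x)$, and let $z$ attain the minimum in (4.1). Put $y=y(z)$.

*Case 1: $y>n-2$.* Consider the unit vector $e=\frac1{2\sqrt K}\sum_{j>J_P}u_j$. The last $4K$ coordinates of $z$ sum to more than $2K$, so $\langle e,Uz\rangle>\sqrt K$. On the other hand,
$$\langle e,x\rangle\le2\sqrt K\,\xi+\sqrt K/4\le\sqrt K/2.$$
Since $D$ is nonincreasing in each $w_j$, we have $\varphi(x+te)\le\varphi(x)+t\Lambda\langle x-Uz,e\rangle+\frac\Lambda2t^2$ for $t>0$. Hence $\langle g,e\rangle\le-\Lambda\sqrt K/2$, and $\|g\|>\epsilon_0$.

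*Case 2: $y\le n-2$.* For an integer $k$ and $\beta\in[0,1]$, define
$$m(k+\beta)=\frac{k+\beta}{16}-\frac k2-\frac{\beta^2}2+\max\Big\{-\frac\beta8,\,-\frac{(1-\beta)^2}4\Big\}.$$
This function is well defined and continuous. Its derivative is $-\frac1{16}-\beta$ for $0<\beta<\frac12$, and $\frac9{16}-\frac32\beta$ for $\frac12<\beta<1$. Both expressions are at most $-\frac1{16}$. For $y'=y+\frac1{24}$ we thus have $m(y')\le m(y)-\frac1{384}$.

Put $z'=\gamma(y')$ and $x'=Uz'$, and write $y'=k'+\beta'$. The terms of $D(z',y')$ from blocks up to $k'$ are at most $-\beta'/8$. The remaining terms are at most $-(1-\beta')^2/4$. Hence $\Phi(x',z')\le m(y')$.

For the pair $(x,z)$ we have $\bar z_k\le\beta+\zeta$ and $\bar z_{k+1}\le\zeta$. By (4.3), and (4.4) with $i=k$ and $i=k+1$,
$$\Phi(x,z)\ge m(y)+\tfrac78\zeta+12\delta^2-\tfrac1{1536}.$$
Inequality (4.5) now gives
$$\langle g,x-x'\rangle\ge\tfrac1{384}-\tfrac1{768}-\tfrac1{1536}+\tfrac78\zeta+12\delta^2=\tfrac1{1536}+\tfrac78\zeta+12\delta^2.$$
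We also have $\|z-\gamma(y)\|^2\le K(1+\zeta)$ and $\|\gamma(y')-\gamma(y)\|\le\sqrt K/24$. Therefore
$$\frac{\|x-x'\|}{\sqrt K}\le\delta+\sqrt{1+\zeta}+\frac1{24}\le\frac{31}{24}+\frac\zeta2+\delta^2.$$
Comparing the last two displays term by term, we get $\sqrt K\|g\|\ge\frac{24}{31\cdot1536}=\frac1{1984}$. Thus $\|g\|>\epsilon_0$. □

### 4.2 From chains to oracle lower bounds

A query of very large norm can have large components along all the vectors $u_j$. To make such queries useless, we join $\varphi$ smoothly to a radial function. Given a chain, put
$$R=2\ell/\Lambda,\qquad S=\Lambda R^2,\qquad W(x)=\Lambda\|x\|^2+\omega(0)-S,$$
and define

$$\hat\varphi(x)=\max_{0\le\lambda\le1}\left\{\lambda\varphi(x)+(1-\lambda)W(x)-\tfrac S2(1-\lambda)^2\right\},\qquad\psi(x)=\hat\varphi(x)-\Lambda(\|x\|-4R)_+^2. \tag{4.6}$$

Let $h=-\frac12\langle a,\cdot\rangle^2$ and $f=\psi-h$. In the next two lemmas, stationarity refers to $\rho=34\Lambda$.

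**Lemma 4.5** *For every chain and every $U$, the following statements hold.*

*(i) On $\{\|x\|>3R\}$, the function $\psi$ does not depend on $U$.*

*(ii) The problem belongs to $\mathcal P(\frac14,34\Lambda,n)$, and $\psi$ is coercive and $16\ell$-Lipschitz.*

*(iii) Every $\epsilon_0$-stationary point $\bar x$ satisfies $\|\bar x\|\le3R$ and $U^{\mathsf T}\bar x\notin O_P$.*

*Proof* Put
$$v(x)=\varphi(x)-W(x)=S-\tfrac\Lambda2\|x\|^2+\omega(U^{\mathsf T}x)-\omega(0).$$
The maximizer $\lambda(x)$ in (4.6) is the projection of $1+v(x)/S$ onto $[0,1]$. Thus $\hat\varphi=W+\chi\circ v$, where $\chi$ is a convex $C^1$ function with $\chi'(v(x))=\lambda(x)$. Since $\ell=\Lambda R/2$, we have $v\ge0$ for $\|x\|\le R$ and $v\le-S$ for $\|x\|\ge3R$. So $\hat\varphi=\varphi$ on the first set and $\hat\varphi=W-S/2$ on the second. This proves (i).

The function $\hat\varphi-h$ is a maximum of convex functions, so $f$ is convex on $\{\|x\|<4R\}$. On $\{\|x\|>3R\}$, the function $\psi$ agrees up to a constant with $\Lambda\|x\|^2-\Lambda(\|x\|-4R)_+^2$, which is convex and increasing in $\|x\|$. Hence $f$ is locally convex everywhere, and thus convex. Since $\hat\varphi\ge\varphi$, we also see that $\psi\ge-n$, that $\psi(0)\le0$ and that $\psi$ is coercive.

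By the chain rule, each subgradient of $\hat\varphi$ at $x$ has the form

$$g=\lambda(x)g_1+2(1-\lambda(x))\Lambda x,\qquad g_1\in\partial\varphi(x),\qquad\|g_1-\Lambda x\|\le\ell. \tag{4.7}$$

So the subgradients of $\psi$ have norm at most $6\Lambda R+\ell=13\ell$ for $\|x\|\le3R$. Elsewhere their norm is at most $8\Lambda R=16\ell$.

To check the type, let $x'=x+d$, and write $v,v',\lambda,\lambda'$ for the values at $x$ and $x'$. With $\lambda$ fixed, the expression in braces in (4.6) is of type $(\frac14,2\Lambda)$, and (4.7) is one of its subgradients at $x$. At $x'$, the value $\hat\varphi(x')$ exceeds that expression by
$$\chi(v')-\chi(v)-\lambda(v'-v)\le|\lambda'-\lambda|\,|v'-v|.$$
The right side vanishes if both points have norm at least $3R$. Otherwise
$$|v'-v|\le\tfrac72\Lambda R\|d\|+\tfrac\Lambda2\|d\|^2,\qquad|\lambda'-\lambda|\le\min\{1,|v'-v|/S\}.$$
The product is then at most $16\Lambda\|d\|^2$ for $\|d\|\le R$, and at most $4\Lambda\|d\|^2$ for $\|d\|\ge R$. Thus $\hat\varphi$ is of type $(\frac14,34\Lambda)$. Subtracting a convex $C^1$ function preserves (2.2), so (ii) follows.

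For (iii), formula (4.7) and the radial formula show that all subgradients of $\psi$ on $\{\|x\|\ge R\}$ have norm at least $\Lambda R-\ell=\ell>\epsilon_0$. Let $\bar x$ be $\epsilon_0$-stationary and put $x=p(\bar x)$. Then $\partial\psi(x)$ contains a vector of norm at most $\epsilon_0$. So $\|x\|<R$ and $\partial\psi(x)=\partial\varphi(x)$. Moreover,
$$\|x-\bar x\|\le\frac{\epsilon_0}{68\Lambda}\le\min\{R,\sqrt K/4\}.$$
Hence $\|\bar x\|\le3R$, and (C3) gives $U^{\mathsf T}\bar x\notin O_P$. □

The value $h(x)$ depends on all columns of $U$, including those not yet disclosed. We therefore use a version of the random rotation argument in which the algorithm may see the whole vector $U^{\mathsf T}x$ after each query.

**Lemma 4.6** *Consider a chain of length $P$, and let*
$$N\ge M+P+4M(P+1)(1+3R/\xi)^2.$$
*For every randomized algorithm that makes at most $P$ calls to the joint oracle, there is a matrix $U$ for which the output is $\epsilon_0$-stationary for (4.6) with probability at most $1/4$. This remains true if the oracle returns all of $\partial\psi(x)$.*

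*Proof* Let $U$ consist of the first $M$ columns of a uniformly distributed orthogonal matrix $Q$. By conditioning on the random seed and then averaging, it suffices to bound the probability over $Q$ for a deterministic algorithm. We may assume that it queries $x^0,\dots,x^{P-1}$ and returns $x^P$.

Call $x^t$ *regular* if $\|x^t\|>3R$ or $U^{\mathsf T}x^t\in O_t$. By (C2) and Lemma 4.5(i), the function $\psi$ near a regular query $x^t$ is determined by $u_1,\dots,u_{J_{t+1}}$. The value $h(x^t)$ is determined by $U^{\mathsf T}x^t$.

Consider an auxiliary run in which $Q^{\mathsf T}x^t$ and $u_1,\dots,u_{J_{t+1}}$ are disclosed after the query $x^t$. The algorithm receives the true reply if $x^t$ is regular, and a fixed dummy reply otherwise. In both cases the reply is a function of the disclosed data. If all of $x^0,\dots,x^P$ are regular, the auxiliary run is the true run, and its output is not $\epsilon_0$-stationary by Lemma 4.5(iii). We show that this happens with probability at least $3/4$.

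Before $x^t$ is chosen, the disclosed data specify $Q^{\mathsf T}$ on
$$X_t=\operatorname{span}\{x^0,\dots,x^{t-1},u_1,\dots,u_{J_t}\}.$$
Conditionally on these data, $Q^{\mathsf T}$ restricts to a uniformly distributed isometry from $X_t^\perp$ onto $(Q^{\mathsf T}X_t)^\perp$. This follows by induction: after the image or preimage of one chosen vector is disclosed, a uniform isometry remains uniform between the orthogonal complements.

Let $d^t$ be the normalized component of $x^t$ in $X_t^\perp$, with $d^t=0$ if that component vanishes. If $d^t\ne0$, then $Q^{\mathsf T}d^t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $N-M-P$. Hence
$$\eta:=\Big(\sum_{t=0}^P\|U^{\mathsf T}d^t\|^2\Big)^{1/2}\qquad\text{satisfies}\qquad\mathbb E\,\eta^2\le\frac{M(P+1)}{N-M-P}.$$
By Markov's inequality, $\eta<\xi/(\xi+3R)$ with probability at least $3/4$.

Assume this inequality. The nonzero vectors $d^t$ are orthonormal, so $\|U^{\mathsf T}d\|\le\eta\|d\|$ for every $d$ in their span. By induction, $x^t$ is the sum of such a vector $d$ and a combination of $u_1,\dots,u_{J_t}$. Projecting onto the orthogonal complement of the range of $U$ gives $\|x^t\|\ge(1-\eta)\|d\|$. If $\|x^t\|\le3R$ and $j>J_t$, then
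$$|\langle u_j,x^t\rangle|=|\langle u_j,d\rangle|\le\frac{3R\,\eta}{1-\eta}<\xi.$$
So every $x^t$ is regular. □

**Theorem 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa=L^2/\epsilon^2\ge C_0$ and $T=\rho\Delta/\epsilon^2\ge C_0$. Consider a randomized algorithm that makes at most*

*(i) $c_0\kappa$ calls to the separate oracle, or*

*(ii) $c_0\kappa\sqrt T$ calls to the joint oracle, or*

*(iii) $c_0\kappa\min\{\sqrt T,\kappa^{1/3}\}$ calls to the joint oracle.*

*Then there is a problem in $\mathcal P(L,\rho,\Delta)$ on which its output is $\epsilon$-stationary with probability at most $1/4$. The problem has compact level sets, and its dimension is bounded by a polynomial in $\kappa$ and $T$. In cases (i) and (iii), its objective can also be taken to be globally $(L/2)$-Lipschitz.*

*Proof* Let $K$ be the largest multiple of $32$ with $(128\cdot2000)^2K\le\kappa$. Let $n_0$ be the largest integer with $102\cdot2000^2n_0^2\le T$. We choose $C_0$ so large that $n_0\ge16$ and $K\ge16^3$.

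In case (i), take $n=1$ and the chain of Lemma 4.1. Here $h=0$, so the two oracles coincide. In case (ii), take the chain (4.1) with $n=n_0$. In case (iii), take the chain (4.1) with $n=\min\{n_0,\lfloor K^{1/3}\rfloor\}$. The last two are chains by Lemmas 4.2–4.4.

By Lemma 4.5, the resulting problems belong to $\mathcal P(128,34\Lambda,n)$ and have compact level sets. In case (i) we have $\ell=\frac18$, and in case (iii) we have $\ell=\frac18+3\sqrt{n^3/K}\le4$. So $\psi$ is $64$-Lipschitz in these two cases. Since $\Lambda\le3n/K$, the quantities (2.3) at accuracy $\epsilon_0$ satisfy
$$\frac{128^2}{\epsilon_0^2}\le\kappa,\qquad\frac{34\Lambda n}{\epsilon_0^2}\le102\cdot2000^2n^2\le T.$$
After rescaling $(34\Lambda,\epsilon_0)$ to $(\rho,\epsilon)$, the problems therefore belong to $\mathcal P(L,\rho,\Delta)$, with the stated Lipschitz bound in cases (i) and (iii).

The length of the chain is $K/2$ in case (i), and $(n-4)K/32$ otherwise. For a small enough absolute constant $c_0$, this is at least the stated number of calls. Lemma 4.6 now applies, and its bound on $N$ is polynomial in $n$ and $K$. □

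**Remark 4.1** These problems have a finite convex term, a smooth nonconvex term and compact level sets, so they lie in the class treated in [1]. Part (i) limits every improvement of that method which uses the same oracle. Parts (ii) and (iii) apply to every method that sees only summed subgradients, including the method of [2] and the bundle methods of [5, 6] when they are applied to $\psi$ as one black box.

## 5 Conclusions

For a convex function plus a concave quadratic of rank one, under Assumption 2.1 and in unrestricted dimension, the oracle complexity of stationarity is of order $\epsilon^{-2}$ with the separate oracle and $\epsilon^{-3}$ with the joint oracle, up to logarithmic factors. The separate subgradients stored in [1] thus carry information that a single bundle cannot replace.

Two gaps remain. First, our $\epsilon^{-3}$ algorithm uses the values of $h$. If only $\psi(x)$ and a subgradient of $\psi$ are returned, our lower bound still holds, but the best upper bound we know is of order $\epsilon^{-4}$. Second, for globally Lipschitz objectives and the joint oracle, our results place the exponent between $8/3$ and $3$.

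## References

1. Pang, L., Wang, X., Meng, F.: A proximal bundle method for a class of nonconvex nonsmooth composite optimization problems. J. Global Optim. **86**, 589–620 (2023)
2. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**(5), 2442–2473 (2010)
3. Emiel, G., Sagastizábal, C.: Incremental-like bundle methods with application to energy planning. Comput. Optim. Appl. **46**(2), 305–332 (2010)
4. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**(1), 207–239 (2019)
5. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896 (2023, revised 2026)
6. Liao, F.-Y., Zheng, Y.: A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804 (2025)
7. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
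8. Liu, K., Wu, Q.: Large initial gaps in weakly convex optimization. arXiv:2612.06342 (2026)
9. Davis, D., Drusvyatskiy, D.: Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556 (2018)
10. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. **1**, 15–22 (1991)
11. Konno, H., Thach, P.T., Tuy, H.: Optimization on Low Rank Nonconvex Structures. Kluwer, Dordrecht (1997)
12. Chewi, S., Bubeck, S., Salim, A.: On the complexity of finding stationary points of smooth functions in one dimension. In: Algorithmic Learning Theory (2023)
13. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Conference on Learning Theory (2020)
14. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Conference on Learning Theory (2023)
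15. Nesterov, Y.: Universal gradient methods for convex optimization problems. Math. Program. **152**, 381–404 (2015)
16. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
17. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
18. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
19. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. **21**(5), 1–31 (2020)
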